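# Instance-Optimal Policy Evaluation with Supergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy evaluation from a simulator when the costs and a supergraph of the possible transitions are known. We give one algorithm that, on every instance, estimates any prescribed set of values to constant relative error with nearly as few samples as the best correct algorithm tailored to that instance. The overhead is polylogarithmic in the number of states and the smallest value of interest. It is polynomial in the effective horizon, which is unavoidable. Up to this overhead, the sample complexity of each instance is the value of a covering linear program. We prove a companion result, with a closed-form complexity, for $l_\infty$ estimation of optimal action values.

## 1 Introduction

Many reinforcement learning methods must estimate the value of a fixed policy from simulated transitions. Let $\mathcal S=\{1,\dots,S\}$ be the states, $c\in[0,1]^S$ a known cost vector, $\alpha\in(0,1)$ a discount factor, and $Q$ the unknown transition matrix induced by the policy. The value function is
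$$v=(1-\alpha)\sum_{t\ge0}\alpha^tQ^tc .$$
A *sample* is a draw from a row $Q(s,\cdot)$ of the agent's choice. Following Vial and Subramanian (2020), the agent also knows a *supergraph*: for each $s$, a set $N_{out}(s)$ containing the support of $Q(s,\cdot)$. Write $\mathcal Q$ for the set of stochastic matrices compatible with it. The complete supergraph gives the usual generative model.

Given query states $\mathcal I\subseteq\mathcal S$, a floor $\theta\in(0,1]$ and a tolerance $\varepsilon\in(0,1/2]$, we want estimates satisfying
$$|\hat v(u)-v(u)|\le\varepsilon\max\{v(u),\theta\}\quad\forall\,u\in\mathcal I. \tag{1}$$
With $\mathcal I=\mathcal S$, this covers both the $l_\infty$ guarantee ($\theta=1$) and the relative-plus-absolute guarantee of Vial and Subramanian. With one query state and small $\theta$, it is a rare-event simulation problem.

There are two familiar ways to spend samples. Forward exploration simulates trajectories from the query states. Backward exploration starts at costly states and samples their possible predecessors. Vial and Subramanian showed that backward exploration can need only $O(\log S)$ samples, on average over sparse costs and on sparse supergraphs, and they also analyzed a bidirectional combination. These are upper bounds for particular schemes. They leave open how many samples a given problem requires, and where those samples should be taken.

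We answer this question instance by instance. Call an algorithm *$\varepsilon$-correct* if, for every $Q\in\mathcal Q$, it halts almost surely and satisfies (1) with probability at least $2/3$. Let $T$ be the number of samples it draws, and define
$$\mathrm{OPT}_\varepsilon(Q)=\inf\{\mathbb E_QT:\ \text{the algorithm is }\varepsilon\text{-correct}\}.$$
The infimum is taken separately for each $Q$. A competitor may therefore have the true matrix built into it, and needs only to verify its answer.

Earlier instance-dependent results do not reach this benchmark. The local minimax results of Khamaru et al. (2021a,b) sample all rows equally, and the adaptive method of Zanette et al. (2019) also samples every row. The guarantees of Al Marjani and Proutiere (2021) and Russo and Pacchiano (2025) hold as the failure probability tends to zero. Yet $\mathrm{OPT}_\varepsilon(Q)$ can be far below $S$. Instance optimality in this sublinear regime is known for PageRank (Thorup and Wang, 2025; Bertram et al., 2026), where queries reveal exact transition probabilities. To our knowledge, it was not known when transitions can only be sampled.

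Our contributions are as follows. First, in Section 2 we give an algorithm, `Anchored-EPE`, that is instance-optimal up to a factor polynomial in $1/(1-\alpha)$, $1/\varepsilon$ and $\log(S/\theta)$. It needs no assumption on the supergraph, the costs or $Q$, and it has no burn-in. Second, we show that polynomial factors in $1/(1-\alpha)$ and in $1/\varepsilon$ are each necessary, and that bidirectional exploration can be exponentially worse than our algorithm. Third, in Section 3 we determine the sample complexity of estimating all optimal action values in $l_\infty$. For constant $\alpha$, the overhead there is polylogarithmic at every accuracy. Appendix A identifies the ideas we borrow.

**Commonly-used notation:** We write $H=1/(1-\alpha)$, $e_z$ for the point mass at $z$, and $T_s$ for the number of samples drawn from row $s$. For $Q'\in\mathcal Q$, $v'$ is its value function and $d_s(Q')$ is the total variation distance between $Q(s,\cdot)$ and $Q'(s,\cdot)$. The average and maximum out-degrees of the supergraph are $\bar d$ and $d_{\max}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides polylogarithmic factors.

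## 2 Anchored empirical policy evaluation

We begin with the quantity that governs the sample complexity. Call $Q'\in\mathcal Q$ *$\eta$-far* if $|v'(u)-v(u)|>\eta\max\{v(u),\theta\}$ for some $u\in\mathcal I$. Define
$$\Gamma_\eta(Q)=\inf\Big\{\|m\|_1:\ m\in\mathbb R_+^S,\ \ \sum_s m(s)\,d_s(Q')\ge1\ \text{ for every $\eta$-far }Q'\Big\}. \tag{2}$$
A feasible $m$ is a fractional sampling plan that touches every change large enough to alter the answer.

**Lemma 1.** For any algorithm, the total variation distance between its outputs under $Q$ and $Q'$ is at most $\sum_s\mathbb E_Q[T_s]\,d_s(Q')$. Consequently, $\mathrm{OPT}_\varepsilon(Q)\ge\Gamma_{4\varepsilon}(Q)/3$.

*Proof.* See Appendix B.

There are two obstacles to attaining this bound. The constraints in (2) depend on the unknown $Q$. Also, a good plan may have $m(s)\ll1$ at most states, so we cannot afford to sample every relevant row even once. Our algorithm samples intensively at selected *anchors* and crosses all other states by plain simulation. It selects anchors by searching for changes to $Q$ that its samples could have missed.

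To define the estimator, fix $\delta\in(0,1)$ and set
$$L=\lceil H\log(32/(\varepsilon\theta))\rceil,\quad \ell=1+\lceil\log_2(1/\theta)\rceil,\quad \gamma=\varepsilon/4800,\quad K=\lceil512L/\gamma^2\rceil .$$
Let $M$ be the smallest odd integer that is at least $8\log(40S^2L^4/\delta)$.

A *node* is a pair $x=(s,h)$ with *layer* $h\in\{0,\dots,L\}$. For $h<L$, its *successors* are the nodes $(z,h+1)$ with $z\in N_{out}(s)$. Let $G((s,h),(z,j))=Q^{j-h}(s,z)$ if $j\ge h$, and $0$ otherwise. Put $g(s,h)=(1-\alpha)\alpha^hc(s)$ and $V=Gg$. Then
$$0\le v(u)-V(u,0)\le\alpha^{L+1}\le\varepsilon\theta/32. \tag{3}$$

The algorithm maintains an *allocation* $n:\mathcal S\to\mathbb Z_+$, extended to nodes by $n(s,h)=n(s)$. A node $x$ is an *anchor* if $n(x)\ge1$ or $x$ lies in layer $L$. From each anchor $x$ before layer $L$, simulate $K(1+n(x))$ independent trajectories $(x,X_1,\dots,X_r)$, each stopped at the first anchor $X_r$ after $x$. For a function $f\ge0$ on nodes, estimate $F=Gf$ at the anchors by working backward through the layers. Set $\hat F=f$ in layer $L$, and otherwise
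$$\hat F(x)=f(x)+\text{average over the trajectories from }x\text{ of }\Big[\sum_{i=1}^{r-1}f(X_i)+\hat F(X_r)\Big]. \tag{4}$$
The subroutine `Rollouts`$(n)$ repeats this experiment $M$ times with fresh samples and takes medians. It returns $\tilde G(x,y)$, using the indicator of $y$ as $f$, and $\tilde V(x)$, using $f=g$. The same trajectories serve all these functions. Both estimates are set to $0$ when $x$ is not an anchor.

Possible changes to $Q$ are described by routes. A *route* $P=(x_0,\dots,x_r)$, $r\ge0$, is a sequence of nodes in strictly increasing layers in which each step is labeled a *jump* or a *drift*. A jump goes to a successor and represents a transition that our samples could have missed. A drift may go to any later node and represents the true dynamics. Let $J(P)$ be the set of states from which $P$ jumps. The *weight* $p(P)$ and the estimated weight $\tilde p(P)$ are products of the following factors over the steps:

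| | jump from $x$ | drift from $x$ to $y$ |
|---|---|---|
| $p$ | $1/(1+n(x))$ | $G(x,y)$ |
| $\tilde p$ | $1/(1+n(x))$ | $\tilde G(x,y)/4$ |

The *payoff* of $P$ is $\pi(P)=\sum_{i<r}g(x_i)+V(x_r)$. The estimated payoff $\tilde\pi(P)$ uses $\tilde V$ in place of $V$. A route is *free* if all its steps are jumps and its last node is its only anchor.

**Algorithm 1: `Anchored-EPE`**

Set $n=0$ and mark every $u\in\mathcal I$ active. For $\tau=1,\frac12,\dots,2^{1-\ell}$, do the following.

1. Repeat $L$ times:
   - Call `Rollouts`$(n)$.
   - While some route $P$ from an active $(u,0)$ has $J(P)\neq\emptyset$ and $\tilde p(P)\tilde\pi(P)>48\tau$, add $1$ to $n(s)$ for each $s\in J(P)$. Jump factors always use the current $n$.
2. Repeat $2L$ times:
   - Call `Rollouts`$(n)$.
   - While two routes $P,P'$ from the same active $(u,0)$ were free at that call, are still free, and satisfy $\tilde\pi(P)-\tilde\pi(P')>3\varepsilon\tau/4$, set $n(s)=1$ on $J(P)\cup J(P')$.
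3. Call `Rollouts`$(n)$. For each active $u$, set $\hat v(u)=\tilde\pi(P)$ for any free route $P$ from $(u,0)$. Deactivate $u$ if $\hat v(u)\ge3\tau/2$.

Output $\hat v$.

Stage 1 rules out hidden routes to a value much larger than $\tau$. This turns out to control the variance of (4) as well. Stage 2 adds anchors until the transitions before the first anchor no longer matter. Every update exhibits a constraint of (2), so it can be charged to any feasible plan. This gives our main result.

**Theorem 1.** For every supergraph, every $c,\alpha,\mathcal I,\theta,\varepsilon,\delta$ and every $Q\in\mathcal Q$, with probability at least $1-\delta$, `Anchored-EPE` satisfies (1) and
$$T\le D\,\big(\Gamma_2(Q)+\min\{|\mathcal I|,\Gamma_{\varepsilon/16}(Q)\}\big),\qquad D=O\!\left(\frac{L^5\ell^2\log(SL/\delta)}{\varepsilon^2}\right). \tag{5}$$
In particular,
$$T\le6D\cdot\mathrm{OPT}_{\varepsilon/64}(Q)\qquad\text{and}\qquad T\le3D\,\big(\mathrm{OPT}_\varepsilon(Q)+|\mathcal I|\big). \tag{6}$$
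If $\delta\le\theta/S$, these bounds also hold for $\mathbb E_QT$.

*Proof.* See Appendix C.

For constant $\alpha$ and $\varepsilon$, the regime emphasized by Vial and Subramanian and in the PageRank literature, $D$ is polylogarithmic in $S$, $1/\theta$ and $1/\delta$. The first bound in (6) has no additive term. The second compares against the same accuracy and is the natural one for a single query. The running time can be made polynomial in $S$, $L$, $M$ and $T$ (Remark 1).

Theorem 1 also turns deterministic perturbation bounds into sample complexity bounds, since it suffices to exhibit a feasible $m$. The following corollary is an example.

**Corollary 1.** Let $\alpha,\varepsilon$ be constants and $\delta=\theta/(3S)$. Fix $Q$, and let the cost vector $C\in[0,1]^S$ be random with $\mathbb EC(s)\le\bar c$ for all $s$. Then `Anchored-EPE` has $\mathbb ET=\tilde O(S\bar c\bar d/\theta)$. If $|\mathcal I|=1$, it also has
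$$\mathbb ET=\tilde O\Big(\sqrt{S\bar c\bar d/\theta}+d_{\max}\bar c/\theta\Big).$$

*Proof.* See Appendix D.

At $\theta=\bar c$, the first bound is $\tilde O(S\bar d)$. The corresponding bound for `Bidirectional-EPE` of Vial and Subramanian is $\tilde O(S\sqrt{\bar d/q_{\min}})$, where $q_{\min}$ is the smallest positive entry of $Q$. For a uniformly random target state and $\theta\ge1/S$, the second bound is $\tilde O(\sqrt{\bar d/\theta}+d_{\max})$. Its first term is the rate that Lofgren et al. (2016) obtain when $Q$ is known.

Exploring from the two ends is not enough for instance optimality. Consider the *line* with states $1,\dots,k$, an absorbing goal $k+1$ and an absorbing sink $0$. Only the goal has nonzero cost, equal to $1$. Let $N_{out}(s)=\{s+1,0\}$ for $1\le s\le k$, and let $\mathcal I=\{1\}$. If state $s$ advances with probability $a_s$, the value is $\alpha^k\prod_sa_s$.

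Take $\alpha=1/2$, $\theta=4^{-k}$, constant $\varepsilon$, and all $a_s=0$. The plan $m\equiv2$ is feasible for $\Gamma_2$, so `Anchored-EPE` uses $\mathrm{poly}(k)$ samples. Among the rows $1,\dots,k$, forward exploration reaches only row $1$ and backward exploration reaches only row $k$. The alternative with $a_1=a_k=2^{1-k/2}$ and all other $a_s=1$ has value $4\theta$. By Lemma 1, a correct algorithm that samples only those two rows on this input needs $\Omega(2^{k/2})$ samples.

Finally, neither polynomial factor in $D$ can be removed.

**Proposition 1.** In each case below there is a problem with $|\mathcal I|=1$ on which every $\varepsilon$-correct algorithm has $\mathbb E_QT\ge R\,(1+\mathrm{OPT}_{\varepsilon/64}(Q))$ for some $Q\in\mathcal Q$.

- (a) For $\varepsilon=1/5$, $\theta=1$ and any $H\ge2$, this holds with $R=\Omega(H)$.
- (b) For $\alpha=1/2$, any $\varepsilon\le1/8$ and $\theta=\varepsilon^2/4$, this holds with $R=\Omega(1/\varepsilon)$.

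The number of states is polynomial in $H$ and in $1/\varepsilon$, respectively.

*Proof.* See Appendix F.

## 3 Backward exploration for optimal control

We now allow a finite action set $\mathcal A$. Rows of $Q$, costs $c(x)\in[0,1]$ and sets $N_{out}(x)$ are indexed by pairs $x=(s,a)$. The optimal values satisfy
$$q^*(x)=(1-\alpha)c(x)+\alpha Q(x,\cdot)v^*,\qquad v^*(s)=\min_aq^*(s,a).$$
The goal is $\|\hat q-q^*\|_\infty\le\varepsilon$, and $\mathrm{OPT}^*_\varepsilon(Q)$ denotes the corresponding benchmark. With one action, this is $l_\infty$ policy evaluation. Because every value is requested, we can refine the estimates one scale at a time and avoid the factor $\varepsilon^{-2}$ in Theorem 1.

Let $\mathrm{sp}_x(f)$ be the maximum minus the minimum of $f$ over $N_{out}(x)$. Define
$$b(x)=\alpha\,\mathrm{sp}_x(v^*),\qquad\sigma^2(x)=\alpha^2\,\mathrm{Var}_{Q(x,\cdot)}(v^*),\qquad\Lambda_\eta(Q)=\sum_{x:\,b(x)>\eta}\Big(\frac{\sigma^2(x)}{\eta^2}+\frac{b(x)}\eta\Big).$$
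When costs are sparse, only the possible predecessors of high-value states contribute to this sum. The difficulty is to find those pairs without knowing $v^*$. A pair may appear to have a large span only because an unsampled pair downstream distorts our estimates. The algorithm therefore follows its own model for a random time and samples the row at which it stops.

**Algorithm 2: `Backward-Control`**

Set $\bar v=0$ and $\kappa=\log(5S|\mathcal A|\lceil\log_2(1/\varepsilon)\rceil/\delta)$. For $\tau=\frac12,\frac14,\dots,2^{-\lceil\log_2(1/\varepsilon)\rceil}$, set $\eta=\tau/(8H^2)$ and $B=\emptyset$, and repeat the following steps.

1. Form the *optimistic model*. A pair $y\in B$ moves according to its estimated row $\hat Q(y,\cdot)$. Any other pair moves to the state of $N_{out}(y)$ with least value. Solve this minimization problem, obtaining values $\underline q,\underline v$.
2. Let $R=\max_{x\notin B}\alpha\,\mathrm{sp}_x(\underline v)$, or $R=0$ if $B$ contains all pairs. If $R\le\tau/(2H)$, set $\bar v=\underline v$ and go to the next $\tau$.
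3. From a maximizing pair $x_0$, simulate pairs $x_0,x_1,\dots$ in the optimistic model with actions greedy for $\underline q$. This uses no samples of $Q$. Let $y=x_t$, where $t\ge0$ is drawn with probability $(1-\alpha)\alpha^t$.
4. If $y\notin B$, add it to $B$. Obtain $\hat Q(y,\cdot)$ from the sampler of Lemma 5 (Appendix E), with $\bar f=\alpha\bar v$, $\rho=2\tau$ and $\bar b=\alpha\,\mathrm{sp}_y(\bar v)+4\tau$.

Output $\hat q=\underline q$.

**Theorem 2.** For every supergraph, cost vector, compatible $Q$ and $\varepsilon\in(0,1/2]$, we have $\mathrm{OPT}^*_\varepsilon(Q)=\Omega(\Lambda_{10\varepsilon}(Q))$. With probability at least $1-\delta$, `Backward-Control` satisfies $\|\hat q-q^*\|_\infty\le\varepsilon$ and
$$T=O\big(H^6\kappa^2\,\Lambda_{\varepsilon/(16H^2)}(Q)\big)=O\big(H^6\kappa^2\,\mathrm{OPT}^*_{\varepsilon/(160H^2)}(Q)\big).$$

*Proof.* See Appendix E.

For constant $\alpha$, this determines the complexity of every instance up to $O(\kappa^2)$ and a constant rescaling of $\varepsilon$. With one action, $\sigma^2(s)\le v(s)$ and $b(s)\le\sum_{z\in N_{out}(s)}v(z)$. For the random costs of Corollary 1, the bound therefore averages to $\tilde O(S\bar c\,(\varepsilon^{-2}+\bar d\varepsilon^{-1}))$. The bound of Vial and Subramanian for `Backward-EPE` is $\tilde O(S\bar c\,\bar d\varepsilon^{-3})$.

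## 4 Future directions

We have not determined the best exponents in the overhead. Theorem 1 gives $H^5$ and $\varepsilon^{-2}$, while Proposition 1 gives $H$ and $\varepsilon^{-1}$. We also do not know whether the rescaling of accuracy by $H^2$ in Theorem 2 is necessary.

Our competitors must be correct on all of $\mathcal Q$. Further promises, such as known rows or a lower bound on positive probabilities, define a different benchmark. It would be interesting to know which promises still permit instance optimality.

Finally, Theorem 2 concerns all action values. If only $v^*(u)$ is requested, a competitor that knows the one good leaf of a large decision tree can check that leaf alone, while a general algorithm must search for it. A theory of planning from one state therefore needs a weaker benchmark.

## Appendix A. Existing estimators and borrowed ideas

The model is due to Vial and Subramanian (2020). The closest instance-optimality results are those of Thorup and Wang (2025) and Bertram et al. (2026). In their model, an unknown graph is explored through exact adjacency queries, and combinations of pushes and random walks from the two ends are near-optimal. Neither model contains the other, and the line example shows that the optimal strategies differ.

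The benchmark $\mathrm{OPT}$ and the program (2) are sampling analogues of randomized certificate complexity and its fractional form (Aaronson, 2008; Grossman et al., 2020). Estimator (4) is a form of splitting (Kahn and Harris, 1951) in which estimates are shared between branches. The harmonic charging in Appendix C is in the style of online covering (Alon et al., 2003). The bound on the number of rounds resembles the proof that decision tree depth is at most certificate complexity times block sensitivity (Beals et al., 2001). In Section 3, optimism at unsampled pairs follows R-max (Brafman and Tennenholtz, 2002), and Lemma 5 adapts Dagum et al. (2000).

## Appendix B. Proof of Lemma 1

For each $s$, draw an independent sequence of pairs from a maximal coupling of $Q(s,\cdot)$ and $Q'(s,\cdot)$. Run the algorithm on the first coordinates and on the second coordinates, with the same internal randomness. The runs agree unless the run under $Q$ reads a pair whose coordinates differ. The event $\{T_s\ge i\}$ in that run is independent of the $i$-th pair for row $s$. So the runs differ with probability at most
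$$\sum_{s}\sum_{i\ge1}\mathbb P_Q(T_s\ge i)\,d_s(Q')=\sum_s\mathbb E_Q[T_s]\,d_s(Q').$$

Suppose one output satisfies (1) for both $Q$ and $Q'$. Then for each $u\in\mathcal I$,
$$|v'(u)-v(u)|\le2\varepsilon\max\{v(u),\theta\}+\varepsilon|v'(u)-v(u)|.$$
Since $\varepsilon\le1/2$, $Q'$ is not $4\varepsilon$-far. Thus, for a $4\varepsilon$-far $Q'$, the output laws of an $\varepsilon$-correct algorithm are at distance at least $1/3$. Hence $m(s)=3\,\mathbb E_QT_s$ is feasible in (2) whenever it is finite. ∎

## Appendix C. Proof of Theorem 1

### C.1 Routes give alternative matrices

**Lemma 2.** Fix $n$ and a route $P$ from $(u,0)$. There are a number $a(P)\ge p(P)\pi(P)$ and matrices $Q',Q''\in\mathcal Q$ such that $v''(u)\le a(P)\le v'(u)$ and
$$d_s(Q'),\ d_s(Q'')\le\frac{1(s\in J(P))}{1+n(s)}\quad\forall\,s.$$
If $P$ is free, then $\pi(P)\le a(P)\le\pi(P)+\alpha^{L+1}$.

*Proof.* Consider the discounted decision process with costs $c$ in which every state $s$ may use the row $Q(s,\cdot)$, and each $s\in J(P)$ may also use any of the rows
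$$\frac{n(s)Q(s,\cdot)+e_z}{1+n(s)},\qquad z\in N_{out}(s).$$
Define a time-dependent policy as follows. If $P$ jumps from $(s,h)$ to $(z,h+1)$, use the row indexed by $z$ in state $s$ at time $h$. Otherwise use the row of $Q$. Let $a(P)$ be the normalized discounted cost of this policy from $u$.

The chain visits all nodes of $P$ with probability at least $p(P)$. Given that event, its expected cost is at least $\pi(P)$, because it follows $Q$ after the last node. If $P$ is free, the chain follows $P$ surely, and $\pi(P)$ omits only the cost after time $L$.

By Fact 1 in Appendix G, the maximum and minimum costs over all policies are attained by deterministic stationary policies. Take $Q'$ and $Q''$ to be their transition matrices. ∎

### C.2 Routes control the variance

Let $\lambda=1+1/L$, so that $2\le\lambda^L\le e$. For the analysis we use a third weight $w_n(P)$, the product of these factors:

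- $G(x,y)/8$ for a drift from $x$ to $y$;
- $1/(1+n(x))$ for a jump from $x$ with $n(x)\ge1$;
- $\lambda$ for a jump from $x$ with $n(x)=0$.

This weight is nonincreasing in $n$. Let $W_n(x,y)$ be the maximum of $w_n(P)$ over routes from $x$ to $y$, or $0$ if there is none. Let $W_n(x)$ be the maximum of $w_n(P)\pi(P)$ over routes from $x$. The one-node route gives $W_n(x)\ge V(x)$.

**Lemma 3.** Fix $n$. Let either $f$ be the indicator of a node $y_0$ and $U=W_n(\cdot,y_0)$, or $f=g$ and $U=W_n(\cdot)$. Then at every anchor $x$, estimator (4) is unbiased for $F=Gf$, and
$$\mathrm{Var}\,\hat F(x)\le\frac{128L}{K}F(x)U(x).$$

*Proof.* Let $U^+(y)$ be the maximum of $U$ over the successors of $y$. Prefixing steps to a route cannot decrease its payoff. Therefore:

- (i) $F\le8U$;
- (ii) $U^+(y)\le U(y)$ if $y$ is not an anchor;
- (iii) $G(x,y)U^+(y)/(1+n(y))\le8U(x)$ for all $x$ and all $y$ before layer $L$.

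For (i), use a route with at most one step. For (ii), prefix a jump. For (iii), prefix a jump from $y$ and, if $y\ne x$, a drift from $x$ to $y$.

Unbiasedness follows by backward induction from the strong Markov property, since the trajectories from $x$ are independent of the estimates in later layers.

We prove the variance bound by backward induction as well. It is trivial in layer $L$. By (i) and $K\ge16L$, the bound at an anchor implies $\mathbb E\hat F^2\le16FU$ there.

Fix an anchor $x$ and assume the bound in all later layers. Let $y$ be an anchor before layer $L$, in the layer of $x$ or later. For one trajectory $(y,X_1,\dots,X_r)$, put $Z_i=\sum_{j=i}^{r-1}f(X_j)+\hat F(X_r)$. Expanding the square gives
$$Z_1^2\le2\sum_{i=1}^{r-1}f(X_i)Z_i+\hat F(X_r)^2 .$$
On $\{i<r\}$, the conditional mean of $Z_i$ given $X_1,\dots,X_i$ is $F(X_i)$. By (ii), $U(X_i)\le U^+(y)$ for $1\le i\le r$. Using (i) and the induction hypothesis,
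$$\mathbb EZ_1^2\le16\,U^+(y)\,\mathbb E\Big[\sum_{i=1}^{r-1}f(X_i)+F(X_r)\Big]\le16\,U^+(y)F(y). \tag{7}$$

Let $\xi(y)$ be $\hat F(y)$ minus its conditional mean given all trajectories launched from later layers. It has mean zero even after conditioning on the trajectories launched from other nodes of its own layer. So the variables $\xi(y)$ are uncorrelated. By (7),
$$\mathbb E\xi(y)^2\le\frac{16\,U^+(y)F(y)}{K(1+n(y))}.$$
If $\Pi(y,\cdot)$ is the law of the next anchor after $y$, then $(\hat F-F)(y)=\xi(y)+\Pi(y,\cdot)(\hat F-F)$. The chain of anchors started at $x$ visits an anchor $y$ with probability $G(x,y)$. Iterating therefore gives $\hat F(x)-F(x)=\sum_yG(x,y)\xi(y)$, where the sum is over anchors before layer $L$. By (iii),
$$\mathrm{Var}\,\hat F(x)\le\sum_yG(x,y)^2\,\frac{16\,U^+(y)F(y)}{K(1+n(y))}\le\frac{128\,U(x)}K\sum_yG(x,y)F(y).$$
Each of the at most $L$ layers contributes at most $F(x)$ to the last sum. ∎

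By Markov's and Chebyshev's inequalities, each of the events $\hat F(x)>4F(x)$ and $|\hat F(x)-F(x)|>\gamma\sqrt{F(x)U(x)}$ has probability at most $1/4$. By Fact 2, each has probability at most $e^{-M/8}$ for the median.

There are $\ell(3L+1)$ calls to `Rollouts`, each with fresh samples and at most $4S^2(L+1)^2$ such events. Since $L\ge5$ and $\ell\le2L$, there are at most $40S^2L^4$ events in all. Hence, with probability at least $1-\delta$, every call satisfies
$$\tilde G\le4G,\qquad\tilde V\le4V, \tag{8}$$
and, at every anchor $x$ of the allocation $n$ used in that call,
$$|\tilde G(x,y)-G(x,y)|\le\gamma\sqrt{G(x,y)W_n(x,y)},\qquad|\tilde V(x)-V(x)|\le\gamma\sqrt{V(x)W_n(x)}. \tag{9}$$
We call this the *good event* and work on it from now on.

### C.3 Accuracy

A *round* is one call to `Rollouts` together with the while loop that follows it. Let $\Phi(n)$ be the maximum of $W_n((u,0))$ over active $u$, or $0$ if none is active.

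**Lemma 4.** Suppose $v(u)\le4\tau$ for all active $u$. If a round of Stage 1 changes $n$ to $n'$, then $\Phi(n')\le\max\{\Phi(n)/\lambda,\,300\tau\}$.

*Proof.* Let $P=(x_0,\dots,x_r)$ start at an active $(u,0)$ and satisfy $w_{n'}(P)\pi(P)>\Phi(n)/\lambda$. Since $w_n\ge w_{n'}$, no route from $(u,0)$ has $w_n\pi$ as large as $\lambda\,w_n(P)\pi(P)$. We use this to show that $P$ is estimated well. Anchors below refer to $n$.

Consider a drift of $P$ from $x$ to $y$. Replacing it by another route from $x$ to $y$ does not decrease the payoff, so
$$W_n(x,y)<\lambda G(x,y)/8.$$
Some successor $z$ of $x$ has $G(z,y)\ge G(x,y)$. If $x$ were not an anchor, jumping to $z$ would give $W_n(x,y)\ge\lambda G(x,y)/8$, a contradiction. Thus $x$ is an anchor, and (9) gives $\tilde G(x,y)\ge G(x,y)/2$.

Next consider $x_r$. If it were not an anchor, some successor $z$ would have $g(x_r)+V(z)\ge V(x_r)$. Appending the jump to $z$ would multiply $w_n\pi$ by at least $\lambda$. So $x_r$ is an anchor. Appending the best route from $x_r$ shows that $W_n(x_r)<\lambda\pi(P)$. Since $V(x_r)\le\pi(P)$, (9) gives $\tilde\pi(P)\ge\pi(P)/2$.

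With $\tilde p$ evaluated at $n'$, we conclude that
$$w_{n'}(P)\pi(P)\le2\lambda^L\,\tilde p(P)\tilde\pi(P).$$
If $P$ has a jump, the exit condition of the loop bounds this by $96e\tau<300\tau$. If $P$ has no jump, Lemma 2 gives $w_{n'}(P)\pi(P)\le p(P)\pi(P)\le v(u)\le4\tau$. ∎

We now show by induction that at the start of each scale $\tau$,
$$\max\{v(u),\theta\}\le4\tau\ \text{ for all active }u,\qquad\Phi(n)\le600\tau. \tag{10}$$
This holds at $\tau=1$, since $\Phi\le e$. Assume it at scale $\tau$. By Lemma 4 and $\lambda^L\ge2$, Stage 1 ends with $\Phi\le300\tau$. This persists, because $n$ only grows and the active set only shrinks.

Put $\beta=\varepsilon\tau/16$. Since $\theta<2\tau$ at every scale, (3) gives $\alpha^{L+1}\le\beta$. A free route $P$ from an active $(u,0)$ has $w_n(P)\ge1$, so its last node satisfies $V(x_r)\le W_n(x_r)\le300\tau$. By (9), at every call in Stages 2 and 3,
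$$|\tilde\pi(P)-\pi(P)|\le300\gamma\tau=\beta\quad\text{for all such free }P. \tag{11}$$

Call two free routes $P,P'$ from the same active $(u,0)$ a *wide pair* if $\pi(P)-\pi(P')>3\varepsilon\tau/4+2\beta$. We claim that no wide pair remains after Stage 2.

Let a round of Stage 2 change $n$ to $n'$, and let $P,P'$ be a wide pair for $n'$. Extend both routes by jumps until they reach anchors of $n$. Since $V(x)-g(x)$ is an average of $V$ over the successors of $x$, we can do this without decreasing $\pi(P)$ or increasing $\pi(P')$. The result is a wide pair for $n$. By (11), its estimated gap exceeds $3\varepsilon\tau/4$.

The loop has ended, so the extended routes are not both free for $n'$. Hence the extension added at least one step. Each round therefore reduces the largest total number of steps in a wide pair by at least one. That number starts at no more than $2L$ and is positive for any wide pair. This proves the claim.

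By the strong Markov property, $V(u,0)$ is an average of the payoffs of the free routes from $(u,0)$. The claim, (11) and (3) then give
$$|\hat v(u)-v(u)|\le3\varepsilon\tau/4+4\beta=\varepsilon\tau$$
in Stage 3. If $u$ is deactivated, then $v(u)\ge\tau$, so (1) holds at $u$. Otherwise $v(u)<2\tau$, which gives (10) at the next scale. At the last scale $\tau\le\theta$, so (1) holds at all remaining states.

### C.4 Sample complexity

On every run, $\tilde G\le1$ and $\tilde\pi\le1$, by backward induction in (4). A Stage 1 update therefore increases $n(s)$ only if $1+n(s)<1/(48\tau)$. Thus $n(s)\le1/\theta$ always. Every update increases $n$, so the algorithm always halts.

Consider a Stage 1 update along $P$. By (8), $p(P)\pi(P)>12\tau$. By (10), the matrix $Q'$ of Lemma 2 has
$$v'(u)-v(u)>8\tau\ge2\max\{v(u),\theta\},$$
so it is $2$-far. Every $m$ feasible for $\Gamma_2$ therefore satisfies
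$$\sum_{s\in J(P)}\frac{m(s)}{1+n(s)}\ge1 .$$
Sum this over all Stage 1 updates at all scales. Each time $s$ appears, $n(s)$ increases by one. So the number of these updates is at most
$$\sum_sm(s)\sum_{1\le i\le1/\theta}\frac1i\le\ell\,\|m\|_1 .$$
Taking the infimum over $m$, there are at most $\ell\,\Gamma_2(Q)$ of them.

Consider a Stage 2 update along $P,P'$. By (11) and Lemma 2,
$$a(P)-a(P')>3\varepsilon\tau/4-3\beta>\varepsilon\tau/2.$$
Thus $a(P)>v(u)+\varepsilon\tau/4$ or $a(P')<v(u)-\varepsilon\tau/4$. By Lemma 2 and (10), some $(\varepsilon/16)$-far matrix differs from $Q$ only on $J(P)\cup J(P')$. Every $m$ feasible for $\Gamma_{\varepsilon/16}$ has mass at least $1$ on this set.

These sets are disjoint for different updates, since $n$ changes from $0$ to $1$ on each. Each also contains its query state $u$. So there are at most $\min\{|\mathcal I|,\Gamma_{\varepsilon/16}(Q)\}$ Stage 2 updates.

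A route has at most $L$ jumps. The final allocation therefore satisfies
$$\|n\|_1\le L\ell\,\Gamma_2(Q)+2L\min\{|\mathcal I|,\Gamma_{\varepsilon/16}(Q)\}.$$
Each of the $\ell(3L+1)$ calls to `Rollouts` draws at most $2MKL^2\|n\|_1$ samples, which proves (5). Lemma 1 and the monotonicity of $\Gamma_\eta$ in $\eta$ give (6).

For the expectation, recall that $\|n\|_1\le S/\theta$ on every run. If $\delta\le\theta/S$, the complement of the good event contributes $O(D)$. Each $\Gamma_\eta$ is either $0$ or at least $1$, so this contribution is absorbed unless the right side of (5) is zero. In that case no update is made on the good event, so the run is deterministic and draws no samples. ∎

**Remark 1.** The search in Stage 2 is a longest and shortest path computation in a layered graph. For Stage 1, round each nonzero factor of $\tilde p$ down to a power of $1.1^{-1/L}$. Only products above $48\tau$ matter, and they take $O(L\ell)$ values. Dynamic programming over the node, the rounded product and whether a jump has occurred then performs the search in polynomial time. Rounding down preserves the argument of Section C.4. In Lemma 4 it replaces $96e$ by $1.1\cdot96e$, which is still below $300$.

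## Appendix D. Proof of Corollary 1

Let $v^+(s)=\max_{z\in N_{out}(s)}v(z)$. Since $\mathbb Ev(z)\le\bar c$, we have $\mathbb E\|v^+\|_1\le S\bar c\bar d$ and $\mathbb Ev^+(s)\le d_{\max}\bar c$. For $r>0$, let $m_r=Hv^+/r$.

Suppose $\sum_sm_r(s)d_s(Q')<1$. Then entry $s$ of $(Q'-Q)v$ has absolute value at most $d_s(Q')v^+(s)<r/H$. The identity
$$v'-v=\alpha(I-\alpha Q')^{-1}(Q'-Q)v$$
gives $\|v'-v\|_\infty\le r$. Thus $m_{\eta\theta}$ is feasible for $\Gamma_\eta$. Theorem 1 now gives the first bound.

For $\mathcal I=\{u\}$, let $\mu$ be row $u$ of the stochastic matrix $(1-\alpha)(I-\alpha Q)^{-1}$, and set
$$m(s)=m_r(s)+\frac{H\mu(s)(v^+(s)+r)}{\eta\theta}.$$
If $\sum_sm(s)d_s(Q')<1$, then $\|v'-v\|_\infty\le r$ as above, and so
$$|v'(u)-v(u)|=\alpha H\,|\mu(Q'-Q)v'|\le H\sum_s\mu(s)\,d_s(Q')\,(v^+(s)+r)<\eta\theta .$$
Hence $m$ is feasible, and
$$\mathbb E\Gamma_\eta\le \frac{HS\bar c\bar d}{r}+\frac{H(d_{\max}\bar c+r)}{\eta\theta}.$$
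Take $r=\sqrt{S\bar c\bar d\theta}$ and $\eta=\varepsilon/16$, and apply Theorem 1. ∎

## Appendix E. Proof of Theorem 2

### E.1 Estimating one row

**Lemma 5.** Let $\mu$ be a distribution on a finite set, and let $\kappa\ge1$ and $\bar b\ge\eta>0$. Suppose the functions $f,\bar f$ have span at most $\bar b$ and satisfy $\|f-\bar f\|_\infty\le\rho$. There is a sampler, which does not know $f$, that returns an empirical distribution $\hat\mu$ with the following property. With probability at least $1-4e^{-\kappa}$, we have $|\hat\mu f-\mu f|\le\eta$ and the number of draws is
$$O\big(\kappa\,(\mathrm{Var}_\mu f+\rho^2+\bar b\eta)/\eta^2\big).$$
The same bound holds for the expected number of draws.

*Proof.* Draw $\lceil3\kappa\bar b/\eta\rceil$ independent pairs $(Z,Z')$, and let $\hat\nu$ be the average of $(\bar f(Z)-\bar f(Z'))^2/2$. Each term lies in $[0,\bar b^2/2]$, has mean $\nu=\mathrm{Var}_\mu\bar f$, and has variance at most $\nu\bar b^2/2$. By Fact 2, $|\hat\nu-\nu|\le\nu/2+\bar b\eta$ with probability at least $1-2e^{-\kappa}$. On this event,
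$$\mathrm{Var}_\mu f\le2\nu+2\rho^2\le\Sigma:=4\hat\nu+4\bar b\eta+2\rho^2 .$$
Let $\hat\mu$ be the empirical distribution of $\lceil\kappa(2\Sigma+\bar b\eta)/\eta^2\rceil$ fresh draws. Fact 2 gives the accuracy claim. The bounds on the number of draws follow from the bound on $\hat\nu$, from $\mathbb E\hat\nu=\nu$, and from $\nu\le2\,\mathrm{Var}_\mu f+2\rho^2$. ∎

### E.2 Upper bound

Each pass through Steps 3 and 4 enlarges $B$ with probability at least $1-\alpha$, so the algorithm halts almost surely.

Fix a scale $\tau$ and assume $\|\bar v-v^*\|_\infty\le2\tau$, which holds initially. Imagine running the sampler for every pair at the start of the scale, while paying only for the rows that the algorithm uses. Apply Lemma 5 with $f=\alpha v^*$ on $N_{out}(y)$, and note that $b(y)\le\bar b\le b(y)+8\tau$. With probability at least $1-4S|\mathcal A|e^{-\kappa}$, every pair $y$ satisfies
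$$\alpha\,|(\hat Q-Q)(y,\cdot)\,v^*|\le\eta \tag{12}$$
and costs $O(\kappa(\sigma^2(y)/\eta^2+b(y)/\eta+H^4))$ samples. Fix any outcome of the samplers with these properties. The remaining randomness is that of Step 3.

Consider any pass through the loop. By (12), the optimistic Bellman operator maps $q^*$ to a vector that is at most $q^*+\eta$. Monotonicity and contraction give
$$\underline q\le q^*+H\eta. \tag{13}$$
Next consider the Bellman operator that uses $\hat Q$ on $B$ and $Q$ elsewhere. It moves $q^*$ by at most $\eta$ and $\underline q$ by at most $R$. It is an $\alpha$-contraction, so
$$\|\underline q-q^*\|_\infty\le H(\eta+R). \tag{14}$$
When the loop exits, the right side is at most $\tau$. This gives the induction hypothesis for the next scale and the final accuracy.

Call $y$ *critical* if $b(y)>\eta$. We show that a pass which does not exit adds a new critical pair with probability at least $1/(10H^2)$. In such a pass $R>\tau/(2H)=4H\eta$. By (14), every $y\notin B$ has
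$$b(y)\le R+2H(\eta+R)\le5HR. \tag{15}$$

Let $\zeta(y)=\eta$ for $y\in B$, and $\zeta(y)=b(y)$ otherwise. Let $Z$ be the optimistic next state from $y$, and let $Y$ be the greedy pair at $Z$. Then
$$(q^*-\underline q)(y)\le\zeta(y)+\alpha\,\mathbb E(v^*-\underline v)(Z),\qquad(v^*-\underline v)(Z)\le(q^*-\underline q)(Y).$$
Let $z$ be the optimistic successor of $x_0$, and let $z'$ maximize $\underline v$ on $N_{out}(x_0)$. Iterating the two inequalities gives
$$\alpha(v^*-\underline v)(z)\le\sum_{t\ge1}\alpha^t\,\mathbb E\zeta(x_t).$$
Applying (13) at $z'$, we obtain
$$R=\alpha(\underline v(z')-\underline v(z))\le H\eta+b(x_0)+\alpha(v^*-\underline v)(z)\le H\eta+H\,\mathbb E\zeta(y),$$
where $y$ is now the random pair of Step 3.

Let $\psi$ be the probability that $y$ is critical and outside $B$. By (15), $\mathbb E\zeta(y)\le\eta+5HR\psi$. Hence
$$R\le2H\eta+5H^2R\psi\le R/2+5H^2R\psi,$$
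so $\psi\ge1/(10H^2)$.

In particular, the loop exits once $B$ contains all critical pairs, if not before. Except with probability $S|\mathcal A|e^{-\kappa}$, no wait for a new critical pair lasts more than $\lceil10H^2\kappa\rceil$ passes. There are at most $\Lambda_\eta$ critical pairs, so $|B|=O(H^2\kappa\Lambda_\eta)$.

A noncritical pair has $\sigma\le b\le\eta$ and costs $O(\kappa H^4)$. The scale therefore costs $O(H^6\kappa^2\Lambda_\eta)$. Since $\Lambda_{2\eta}\le\Lambda_\eta/2$, the last scale dominates, and there $\eta>\varepsilon/(16H^2)$. By the choice of $\kappa$, the total failure probability is at most $\delta$.

### E.3 Lower bound

Let $\eta=10\varepsilon$. Fix a pair $x$ with $b=b(x)>\eta$, write $\sigma=\sigma(x)$, and put $f=\alpha v^*-\alpha Q(x,\cdot)v^*$.

Suppose $Q'$ differs from $Q$ only in row $x$ and has $|Q'(x,\cdot)f|\ge\eta/2$. Its Bellman operator moves $q^*$ by at least $\eta/2$. That movement is at most $(1+\alpha)\|q'-q^*\|_\infty$, where $q'$ is its fixed point. Hence $\|q'-q^*\|_\infty\ge\eta/4>2\varepsilon$, and no output is valid for both matrices. We use two such alternatives.

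First, some $z\in N_{out}(x)$ has $|f(z)|\ge b/2$. Take $Q'(x,\cdot)=(1-\eta/b)Q(x,\cdot)+(\eta/b)e_z$. The coupling bound of Lemma 1 gives $\mathbb E_QT_x\ge b/(3\eta)$. If $\sigma^2\le b\eta$, this is also at least $\sigma^2/(3\eta^2)$.

Second, if $\sigma^2>b\eta$, take $Q'(x,z)=Q(x,z)(1+\eta f(z)/(2\sigma^2))$. This is a valid row, because $Q(x,\cdot)f=0$ and $|\eta f/(2\sigma^2)|\le1/2$ on $N_{out}(x)$. It satisfies $Q'(x,\cdot)f=\eta/2$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$,
$$\mathrm{KL}(Q(x,\cdot)\,\|\,Q'(x,\cdot))\le\frac{\eta^2}{4\sigma^2}.$$
Fact 3 gives $\mathbb E_QT_x=\Omega(\sigma^2/\eta^2)$. Summing over $x$ proves the lower bound. ∎

## Appendix F. Proof of Proposition 1

**(a)** Use the line of Section 2 with $k=\lfloor H/2\rfloor$, so that $\alpha^k\ge1/2$. In $Q^0$, every state $1,\dots,k$ advances surely. In $Q^i$, state $i$ instead moves surely to the sink.

A competitor for $Q^i$ samples row $i$ 640 times. It outputs $0$ if no sample advances. Otherwise it runs `Anchored-EPE` with tolerance $1/320$ and $\delta=1/6$. On any matrix, it wrongly outputs $0$ with probability at most $e^{-2}<1/6$. Hence $\mathrm{OPT}_{\varepsilon/64}(Q^i)\le640$.

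Suppose an $\varepsilon$-correct algorithm has $\mathbb ET\le k/720$ on every $Q^i$ with $i\ge1$. On each of them, with probability at least $7/12$, it outputs at most $1/5$ within $k/60$ samples. For some $i$, its run on $Q^0$ samples row $i$ within the first $k/60$ samples with probability at most $1/60$. Until that row is sampled, the runs on $Q^0$ and $Q^i$ coincide. So it errs on $Q^0$ with probability at least $7/12-1/60>1/3$, a contradiction.

**(b)** Let the query state $u$ have a set $X$ of out-neighbors. Each $x\in X$ may move to an absorbing goal of cost $1$ or to an absorbing sink. All other costs are zero. For $F\subseteq X$, let $Q^F$ move from $u$ uniformly to $X$, and from $x$ to the goal with probability $\varepsilon\,1(x\in F)$. Then $v(u)=\varepsilon|F|/(4|X|)$.

Let $F$ contain each $x$ independently, with probability $\phi_1=\varepsilon$ under the first prior and $\phi_2=\varepsilon(1+8\varepsilon)$ under the second. Take $|X|$ to be a large constant times $\varepsilon^{-3}$. By Chebyshev's inequality, with probability at least $0.99$, $v(u)/\theta$ is within $\varepsilon$ of $1$ or of $1+8\varepsilon$, respectively. Comparing the output of a correct algorithm with $(1+4\varepsilon)\theta$ therefore identifies the prior with probability at least $0.65$.

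Consider a sample at a state $x$ that has so far given $j$ transitions to the sink and none to the goal. Given the history, it reaches the goal under prior $i$ with probability
$$p_i=\frac{\varepsilon\phi_i(1-\varepsilon)^j}{1-\phi_i+\phi_i(1-\varepsilon)^j}.$$
Here $p_i\le2\varepsilon^2$ and $p_2/p_1=1+O(\varepsilon)$, so this sample contributes $O(\varepsilon^4)$ to the Kullback–Leibler divergence. Every other sample has the same conditional law under both priors.

By the chain rule and Pinsker's inequality, for some $t=\Omega(\varepsilon^{-4})$ the histories of the first $t$ samples are within total variation distance $0.1$. Under the first prior, therefore, $\mathbb P(T>t)\ge0.65-0.35-0.1=0.2$. So $\mathbb E_{Q^F}T=\Omega(\varepsilon^{-4})$ for some $F$ with $|F|\le2\varepsilon|X|$.

A competitor for this $F$ generates a variable $Y\in[0,1]$ as follows. It draws $x$ from row $u$, samples row $x$ $\lceil1/\varepsilon\rceil$ times if $x\in F$ and once otherwise, and records the fraction of samples that reach the goal. On every matrix, $\mathbb EY=4v(u)$. On $Q^F$, one copy of $Y$ costs $O(1)$ samples in expectation, and $\mathbb EY^2\le4\varepsilon^3$.

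Apply Lemma 5 to $Y$ with $\rho=0$, $\bar b=1$, $\kappa=3$ and $\eta=\varepsilon\theta/16$. This gives an $(\varepsilon/64)$-correct algorithm whose expected cost on $Q^F$ is $O(\varepsilon^{-3})$. ∎

## Appendix G. Standard results

**Fact 1** (Puterman, 1994, Section 6.2). In a finite discounted Markov decision process, the maximum of the expected discounted cost over all policies is attained by a deterministic stationary policy. The same holds for the minimum.

**Fact 2** (Hoeffding's and Bernstein's inequalities). If $M$ independent events each have probability at most $1/4$, then the probability that at least half of them occur is at most $e^{-M/8}$. The mean of $k$ i.i.d. variables with variance $\sigma^2$, taking values in an interval of length $b$, deviates from its expectation by more than $t$ with probability at most $2\exp(-kt^2/(2\sigma^2+2bt/3))$.

**Fact 3** (Kaufmann et al., 2016, Lemma 1). Suppose corresponding rows of $Q$ and $Q'$ are mutually absolutely continuous. If an algorithm halts almost surely, and some event about its output has probability at least $2/3$ under $Q$ and at most $1/3$ under $Q'$, then
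$$\sum_x\mathbb E_Q[T_x]\,\mathrm{KL}(Q(x,\cdot)\,\|\,Q'(x,\cdot))\ge\tfrac13\log2 .$$
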